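# Uniform Donsker classes that cannot be simplified by approximation

Claude

*Autonomous unpublished manuscript*

It is shown that to each class $\mathscr G$ of $[0,1]$-valued functions satisfying the Gaussian condition of Giné and Zinn there corresponds a countable $[0,1]$-valued uniform Donsker class $\mathscr F$ with the following property: $\mathscr G$ can be recovered, by limits of bounded linear combinations of finite restrictions, from any class that approximates $\mathscr F$ uniformly to within less than $1/2$. In particular, some uniform Donsker class is at distance at least $1/2$ from the convex hull of every uniformly bounded class with finite uniform entropy integral. Another, with uniform $L_2$ covering numbers $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, is at distance at least $1/2$ from every VC subgraph, VC major and VC hull class. The power $\varepsilon^{-2}$ is optimal.

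## 1. Introduction, notation and definitions

Let $\mathscr F$ be a uniformly bounded class of functions on a set $S$. Giné and Zinn [9] proved that, under measurability, $\mathscr F$ satisfies the empirical central limit theorem uniformly over all laws if and only if the associated Brownian bridges are uniformly bounded and uniformly continuous. For classes of sets this amounts to the Vapnik–Červonenkis (VC) property. For classes of functions, the familiar examples come from VC classes, entropy integrals or compactness, combined through Lipschitz maps and convex hulls ([6], [7]).

Section 3 of [9] discusses whether the Gaussian condition reaches substantially further than entropy does, and gives two kinds of examples. Both are totally bounded in the sup norm, so an arbitrarily small perturbation turns them into finite classes. This leaves room for a structure theorem. Is every uniform Donsker class a uniform limit of VC hull classes, or at least of convex hulls of classes satisfying the entropy condition?

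We show that both answers are negative, for a general reason. By Theorem 2.3, the structure of any bounded uniform Donsker class, at all scales, can be forced into every crude approximation of another one. Consequently, a condition given by a hereditary seminorm (defined below) can describe the uniform Donsker classes up to approximation only if the seminorm is dominated by the Gaussian norm (Corollary 2.4). In Section 3 we apply this to entropy conditions. We also show that approximation by VC classes can fail for a class whose covering numbers are those of the half-lines, up to a logarithmic factor.

The closest earlier results known to us are the following.

- Dudley [7] separated several sufficient conditions for the universal Donsker property, without allowing perturbations.
- Alon, Hanneke, Holzman and Moran [1] found a class of partially defined binary functions, of VC dimension 1, with no VC extension. Their result concerns a single scale and does not produce a Donsker class.
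- Ashlagi, Livni, Moran and Waknine [3] found classes, learnable at every margin, that do not embed in any learnable class of linear functionals on a Banach space. Their obstruction is superpolynomial growth of the shattering dimension, which a uniform Donsker class cannot have.
- Ben Yaacov [5] showed that averages of uniformly VC families have finite shattering dimension at every scale. By Theorem 3.3 the converse fails, even approximately.

Let $\mathscr P_f(S)$ be the set of finitely supported probability measures on $S$. The letter $\xi$, with or without indices, denotes independent $N(0,1)$ variables, and $K$ denotes universal constants. For $Q\in\mathscr P_f(S)$ put
$$Z_Q(f)=\sum_s Q\{s\}^{1/2}\xi_sf(s),\qquad G_Q(f)=Z_Q(f-Qf).$$
Let $e_Q$ and $\rho_Q$ be the $L_2$ distances of these two processes. We write
$$w_Q(\mathscr F)=E\sup_{f\in\mathscr F}Z_Q(f),\qquad \Gamma(\mathscr F)=\sup_QE\|Z_Q\|_{\mathscr F},\qquad N(\varepsilon,\mathscr F)=\sup_QN(\varepsilon,\mathscr F,e_Q),$$
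where $\|\cdot\|_{\mathscr F}$ is the sup norm over $\mathscr F$ and $N(\varepsilon,\mathscr F,e_Q)$ is the covering number. As in [9], $\mathscr F\in\mathrm{UPG}_f$ means that $\sup_QE\|G_Q\|_{\mathscr F}<\infty$ and
$$\lim_{\delta\to0}\sup_QE\sup\{|G_Q(f)-G_Q(f')|:f,f'\in\mathscr F,\ \rho_Q(f,f')\le\delta\}=0.\tag{1.1}$$
We use the uniform Donsker property ([9], Definition 1.3) only through the next result.

**1.1. Theorem** ([9], Theorem 2.3). *A countable class of measurable functions is uniform Donsker if and only if it is in $\mathrm{UPG}_f$.*

Sudakov's minoration, the Sudakov–Fernique comparison and Gaussian concentration are used freely; see [11].

**1.2. Definition.** A *pattern* of a class $\mathscr H$ is a finite matrix $(h_r(s_c))_{r\in R,c\in C}$ with $h_r\in\mathscr H$. Functions and points may be repeated. We say that $\mathscr H$ *generates* $\mathscr G$ *with constant* $M$ if every pattern of $\mathscr G$ lies in $M$ times the closed symmetric convex hull of the patterns of $\mathscr H$ of the same shape.

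A matrix is identified with the class of its rows.

**1.3. Definition.** A *hereditary seminorm* $\Phi$ consists of a seminorm on the matrices of each finite shape, such that $\Phi(A')\le\Phi(A)$ whenever $A'$ is a pattern of $A$. For a class $\mathscr H$, $\Phi(\mathscr H)$ is the supremum of $\Phi$ over its patterns.

The Gaussian norm $\Gamma$ is an example. If $\mathscr H$ generates $\mathscr G$ with constant $M$, then every hereditary seminorm satisfies
$$\Phi(\mathscr G)\le M\Phi(\mathscr H).\tag{1.2}$$

**1.4. Definition.** Let $\mathscr F$ be $[0,1]$-valued. A class $\mathscr H$ on the same set *separates* $\mathscr F$ *with gap* $\gamma>0$ if there is a level $\alpha$ such that each $f\in\mathscr F$ admits $h\in\mathscr H$ with
$$h\le\alpha\ \text{ on }\{f=0\},\qquad h\ge\alpha+\gamma\ \text{ on }\{f=1\}.$$

Put $\operatorname{dist}(\mathscr F,\mathscr H)=\sup_{f\in\mathscr F}\inf_{h\in\mathscr H}\|f-h\|_\infty$. If this is less than $1/2$, then a uniformly bounded subclass of $\mathscr H$ separates $\mathscr F$ with a positive gap. The number $1/2$ cannot be increased in our results, because the constant function $1/2$ always achieves it.

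## 2. Results and proofs

We need two lemmas. The first restates the Gaussian condition in a form that behaves well under sums and contractions.

**2.1. Lemma.** *A uniformly bounded class $\mathscr F$ is in $\mathrm{UPG}_f$ if and only if for each $\eta>0$ there is $k$ such that, for every $Q\in\mathscr P_f(S)$, $\mathscr F$ is covered by at most $k$ classes of width $w_Q$ at most $\eta$.*

**Proof.** Note that $Z_Q(f)=G_Q(f)+Z_Q(1)Qf$. If $\mathscr F\in\mathrm{UPG}_f$, then $\Gamma(\mathscr F)<\infty$, so $N(\delta,\mathscr F)<\infty$ by Sudakov's minoration. The width of an $e_Q$-ball of radius $\delta$ in $\mathscr F$ is at most $\delta$ plus the expectation in (1.1). This gives the required coverings.

Conversely, take such a covering $\mathscr F_1,\dots,\mathscr F_k$ by subclasses of $\mathscr F$. Let $X_{ij}$ be the supremum of $G_Q(f)-G_Q(f')$ over $f\in\mathscr F_i$, $f'\in\mathscr F_j$ with $\rho_Q(f,f')\le\delta$, when such pairs exist. Since $\rho_Q\le e_Q$, comparison gives $EX_{ij}\le2\eta$. By concentration,
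$$E\max_{i,j}X_{ij}\le2\eta+2\delta(\log k)^{1/2}.$$
This proves (1.1). Taking $\delta=2\sup_f\|f\|_\infty$ gives the uniform bound on $E\|G_Q\|_{\mathscr F}$. □

The second lemma concerns a construction. It converts a function of many pairs of variables into a class in which only one pair is visible at a time. The control of intersections is in the spirit of the Ramsey theory of Steiner systems [13], although no result of that theory is used.

Let $R$ and $I$ be finite sets and $C$ a finite abelian group, with $|I|,|C|\ge2$. Let $W:R^I\times C^I\to[0,1]$. A *section* of a function on $R^I\times C^I$ is an $R\times C$ matrix obtained by choosing $i\in I$ and fixing $(r_j,c_j)$ for all $j\ne i$.

Form the bipartite graph that joins each $r\in R^I$ to the $|I|$ symbols $(i,(r_j)_{j\ne i})$. Call $i$ the *direction* of such a symbol. Fix a finite covering graph of this graph; in the present section the graph itself will do. Let $\Lambda$ be the set of vertices over $R^I$, and $B$ the set of vertices over the symbols. For $\lambda\in\Lambda$, let $r(\lambda)\in R^I$ be its image and $B_\lambda\subset B$ its set of neighbours, one in each direction. Neither graph has a 4-cycle, so
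$$|B_\lambda\cap B_{\lambda'}|\le1\qquad(\lambda\ne\lambda').\tag{2.1}$$

Put $S_W=C^B$. Define $\pi:S_W\to C^I$ by letting $\pi_i(x)$ be the sum of the coordinates $x_\beta$ of direction $i$. A *line* is a subset of $S_W$ obtained by letting one coordinate of a point vary. A $\lambda$-*face* is obtained by letting all the coordinates in $B_\lambda$ vary. To each $\lambda$-face $F$ we attach the function
$$f_F(x)=1_F(x)\,W(r(\lambda),\pi(x)).$$
Let $\mathscr F_W$ be the class of all these functions.

Given a finite measure $Q$ on $S_W$, choose a point $p(\ell)$ of largest mass in each line $\ell$, and a line $\ell(F)$ of largest mass in each face $F$. Put
$$q_\ell=Q(\ell\setminus\{p(\ell)\}),\qquad q_F=Q(F\setminus\ell(F)).$$

**2.2. Lemma.** (a) *For each line $\ell$ there are a section $A$ of $W$ and $i\in I$ such that every $f_F$ with $F\supset\ell$ agrees on $\ell$ with $A(r,\pi_i(\cdot))$ for some $r\in R$.*

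(b) *$\sum_\ell q_\ell^2\le Q(S_W)^2$ and $\sum_Fq_F^3\le Q(S_W)^3$.*

(c) *Suppose that $\mathscr H$ separates $\mathscr F_W$ with gap $\gamma$ at level $\alpha$. Then there is a function $H$ on $R^I\times C^I$, all of whose sections are convex combinations of patterns of $\mathscr H$, such that $H\le\alpha$ on $\{W=0\}$ and $H\ge\alpha+\gamma$ on $\{W=1\}$.*

**Proof.** (a) Let $x_\beta$ be the coordinate that varies on $\ell$, and let $i$ be its direction. If a $\lambda$-face contains $\ell$, then $\beta\in B_\lambda$. So $\beta$ determines $r(\lambda)_j$ for $j\ne i$. Moreover, $\pi_j$ is constant on $\ell$ for $j\ne i$.

(b) Two distinct points lie on at most one line. The pairs of distinct points of $\ell$ have $Q^2$-measure at least $q_\ell^2$. This gives the first inequality.

Three points not on a common line differ in at least two coordinates, so by (2.1) they lie in at most one face. To produce such a triple in $F$, choose $x\in F$, then $x'\in F\setminus\{x\}$, then $x''\in F$ off the line through $x$ and $x'$, if there is one. Each choice ranges over a set of mass at least $q_F$. This gives the second inequality.

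(c) For each face $F$ choose $h_F\in\mathscr H$ as in Definition 1.4. Let $F(\lambda,x)$ be the $\lambda$-face through $x$. Define $H(r,c)$ as the mean of $h_{F(\lambda,x)}(x)$ over all $\lambda$ with $r(\lambda)=r$ and all $x\in\pi^{-1}(c)$. The two inequalities are immediate.

Now fix $i$ and $(r_j,c_j)_{j\ne i}$. Choose $\beta$ uniformly over the symbol $(i,(r_j)_{j\ne i})$. Independently, choose $x$ uniformly subject to $\pi_i(x)=0$ and $\pi_j(x)=c_j$ for $j\ne i$. For $u\in R$, let $\lambda_u$ be the neighbour of $\beta$ with $r(\lambda_u)_i=u$. For $v\in C$, let $x^v$ be obtained from $x$ by adding $v$ to the coordinate $x_\beta$.

Since $\beta\in B_{\lambda_u}$, we have $F(\lambda_u,x^v)=F(\lambda_u,x)$. Also, $\lambda_u$ and $x^v$ are independent and uniform on their respective fibres. Hence the section of $H$ is the expectation of the random pattern $\big(h_{F(\lambda_u,x)}(x^v)\big)_{u,v}$. □

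We come to the main result.

**2.3. Theorem.** *For every nonempty class $\mathscr G$ of $[0,1]$-valued functions there is a countable class $\mathscr F$ of $[0,1]$-valued functions on a countable set such that:*

(a) *Every uniformly bounded class that separates $\mathscr F$ with gap $\gamma$ generates $\mathscr G$ with constant $4/\gamma$.*

(b) *$\Gamma(\mathscr F)\le K(1+\Gamma(\mathscr G))$. If $\mathscr G\in\mathrm{UPG}_f$, then $\mathscr F$ is uniform Donsker.*

(c) *$N(\varepsilon,\mathscr F)\le K\varepsilon^{-6}N(\varepsilon/K,\mathscr G)$ for $0<\varepsilon\le1$.*

**Proof.** We first define $\mathscr F$. It is enough to recover the patterns of $\mathscr G$ with at least two columns, since columns can be repeated. For each such shape, take a countable dense set of patterns. Round each of them down to multiples of $1/m$, for every sufficiently large $m$.

Once $1/m$ is smaller than all gaps between distinct entries, this rounding is the restriction of a 2-Lipschitz map $\varphi:[0,1]\to[0,1]$. We obtain a sequence of matrices $G_k$, each of the form $\varphi_k\circ(\text{a pattern of }\mathscr G)$. Every pattern to be recovered is the limit of a subsequence.

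Fix $k$ and write $G_k=G:R_0\times C\to V$, where $V=\{0,1/m,\dots,1\}$. Regard $C$ as a cyclic group. Put $\chi(u)=\min(1,\max(0,u))$ and
$$R=\{-1,-1+1/m,\dots,1\}\times R_0,\qquad A((t,r),c)=\chi(t+G(r,c)).$$
The set of values of $A$ is exactly $V$. Let $L=k^2|R\times C|$, take $|I|=L|V|+1$, and define
$$W_k(r,c)=\chi\Big(\sum_{i\in I}A(r_i,c_i)-L\sum_{v\in V}v\Big).\tag{2.2}$$
Let $S$ be the disjoint union of the sets $S_{W_k}$. Let $\mathscr F$ be the union of the classes $\mathscr F_{W_k}$, with each function extended by zero.

In the first two claims, $\mathscr H$ is bounded by $b$ and separates $\mathscr F$ with gap $\gamma$. The first is a Ramsey statement in averaged form, of the kind considered by Moore [12].

**Claim 1.** *For each $k$ there is $\psi:V\to\mathbb R$, with $\psi(1)-\psi(0)\ge\gamma$, such that $\psi\circ A$ is entrywise within $b/k$ of a convex combination of patterns of $\mathscr H$. Each $\psi(v)$ is a convex combination of values of functions in $\mathscr H$.*

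**Proof of Claim 1.** Regard the elements of $R^I\times C^I$ as words over the alphabet $R\times C$. Call $A(a)$ the value of the letter $a$. Let $\mu_v$ be the uniform law on the words having $L+1$ letters of value $v$ and $L$ letters of every other value. By (2.2), $W_k=v$ on these words.

Take $H$ from Lemma 2.2(c) and put $\psi(v)=\mu_v(H)$. Then $\psi(1)-\psi(0)\ge\gamma$, and the last assertion of the claim holds.

Choose $i\in I$ uniformly. Fill the other positions uniformly at random, subject to using exactly $L$ letters of each value. Let $\nu_a$ be the law of the word obtained by placing the letter $a$ at position $i$. The matrix $(\nu_a(H))_{a\in R\times C}$ is an average of sections of $H$, hence a convex combination of patterns of $\mathscr H$.

Let $A(a)=v$. The density of $\nu_a$ with respect to $\mu_v$ is proportional to the number $n_a$ of occurrences of $a$ in the word. Under $\mu_v$, $n_a$ is binomial with parameters $L+1$ and $1/|A^{-1}(v)|$. Therefore
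$$|\nu_a(H)-\psi(v)|\le b\,E_{\mu_v}\Big|\frac{n_a}{E_{\mu_v}n_a}-1\Big|\le b\Big(\frac{|R\times C|}{L+1}\Big)^{1/2}\le\frac bk.$$

**Claim 2.** *Statement* (a) *holds.*

**Proof of Claim 2.** Let $t$ run over the $2m$ numbers $-1,-1+1/m,\dots,1-1/m$. For $v\in V$, cancellation gives
$$\frac1m\sum_t\big[\psi(\chi(t+v))-\psi(\chi(t))\big]=v\,(\psi(1)-\psi(0)).\tag{2.3}$$
Substitute $v=G(r,c)$. For each $t$, the matrix $\psi(\chi(t+G))$ is a submatrix of $\psi\circ A$. The constant matrix $\psi(\chi(t))$ is a convex combination of constant patterns of $\mathscr H$. The coefficients in (2.3) have total absolute value 4.

Thus, by Claim 1, $G_k$ is within $2b/(k\gamma)$ of $4/\gamma$ times the symmetric convex hull of the patterns of $\mathscr H$. Letting $k\to\infty$ along subsequences proves (a).

From now on, fix $Q\in\mathscr P_f(S)$. By Lemma 2.2(a), every $f_F$ with $F\supset\ell$ agrees on the line $\ell$ with a function
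$$\theta_{t,g}=\chi\big(u+\chi(t+\varphi\circ g\circ\sigma)\big),\qquad t\in[-1,1],\ g\in\mathscr G.\tag{2.4}$$
Here the constant $u$, the 2-Lipschitz map $\varphi$ and the map $\sigma$ from $\ell$ to the domain of $\mathscr G$ depend only on $\ell$. We introduce three kinds of *cells*:

- for each face $F$, the single function $f_F1_{F\setminus\ell(F)}$, with mass $q_F$;
- for each line $\ell$, the functions $\theta_{t,g}1_{\ell\setminus\{p(\ell)\}}$, with mass $q_\ell$;
- for each point $p$, the functions $u1_{\{p\}}$, $0\le u\le1$, with mass $Q\{p\}$.

Let $\mathscr A$ be the union of the cells, and let $q_j$ be their masses. By construction and Lemma 2.2(b),
$$\mathscr F\subset\mathscr A+\mathscr A+\mathscr A,\qquad\sum_jq_j^3\le3.\tag{2.5}$$

**Claim 3.** *The union of the cells of mass at most $\tau$ has width at most*
$$(2+3\Gamma(\mathscr G))\,\tau^{1/2}+K\tau^{1/8}.\tag{2.6}$$

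**Proof of Claim 3.** Consider a line cell of mass $q>0$. Let $Q'$ be the image under $\sigma$ of $Q$ conditioned on $\ell\setminus\{p(\ell)\}$. The squared $e_Q$-distance between two members of the cell is at most
$$2q\big((t-t')^2+4e_{Q'}^2(g,g')\big).$$
So we may compare with the process $(2q)^{1/2}(t\xi+2Z_{Q'}(g))$. The part of the cell on which $t$ lies in an interval of length $\delta$ and $g\in\mathscr G_0\subset\mathscr G$ then has width at most
$$q^{1/2}\big(\delta+3w_{Q'}(\mathscr G_0)\big).\tag{2.7}$$

Let $X_j$ be the supremum of $Z_Q$ over the $j$th cell. For all three kinds of cells, $EX_j\le(2+3\Gamma(\mathscr G))q_j^{1/2}$. The members of the cell have $L_2(Q)$ norm at most $q_j^{1/2}$, so concentration gives $E|X_j-EX_j|^8\le Kq_j^4$. By (2.5),
$$E\sup_{q_j\le\tau}|X_j-EX_j|\le\Big(K\sum_{q_j\le\tau}q_j^4\Big)^{1/8}\le K\tau^{1/8}.$$

**Claim 4.** *Statement* (b) *holds.*

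**Proof of Claim 4.** We have $E\|Z_Q\|_{\mathscr F}\le1+2w_Q(\mathscr F)$. So (2.5) and (2.6), with $\tau=1$, give the bound on $\Gamma(\mathscr F)$.

Let $\mathscr G\in\mathrm{UPG}_f$ and $\eta>0$. Choose $\tau$ so that (2.6) is at most $\eta$. At most $3\tau^{-3}$ cells have mass exceeding $\tau$. Each of them can be split into parts of width at most $\eta$, with a bound on the number of parts that depends neither on $Q$ nor on the cell. For line cells this follows from (2.7) and Lemma 2.1 applied to $\mathscr G$. For the other cells it is clear.

By (2.5), $\mathscr F$ is covered by a number of classes, bounded independently of $Q$, of width at most $3\eta$. Now apply Lemma 2.1 and Theorem 1.1.

**Claim 5.** *Statement* (c) *holds.*

**Proof of Claim 5.** At most $\varepsilon^{-6}$ faces have $q_F>\varepsilon^2$, and we use their functions as centres. Any other $f_F$ is within $\varepsilon$ of $f_F1_\ell$, where $\ell=\ell(F)$.

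At most $\varepsilon^{-4}$ lines have $q_\ell>\varepsilon^2$. On each of them, the functions (2.4) are covered by $K\varepsilon^{-1}N(\varepsilon,\mathscr G)$ balls of radius $3\varepsilon$.

The remaining $f_F$ are within $2\varepsilon$ of functions $u1_{\{p\}}$. These are covered by at most
$$1+\sum_{Q\{p\}>\varepsilon^2}2Q\{p\}^{1/2}/\varepsilon\le1+2\varepsilon^{-2}\tag{2.8}$$
balls of radius $\varepsilon$. Doubling all radii allows us to take the centres in $\mathscr F$. □

The theorem rules out approximate descriptions by any hereditary seminorm that the Gaussian norm does not already control.

**2.4. Corollary.** *For a hereditary seminorm $\Phi$, the following are equivalent:*

(a) *For every countable $[0,1]$-valued uniform Donsker class $\mathscr F$ on a countable set, there is $\mathscr H$ with $\Phi(\mathscr H)<\infty$ and $\operatorname{dist}(\mathscr F,\mathscr H)<1/2$.*

(b) *$\Phi\le M\Gamma$ for some $M<\infty$.*

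**Proof.** If (b) holds, take $\mathscr H=\mathscr F$.

If (b) fails, there are matrices $A_k$ with $\Gamma(A_k)=4^{-k}$ and $\Phi(A_k)\ge k$. Their entries have absolute value at most $(\pi/2)^{1/2}4^{-k}<1/2$. Place them on disjoint sets of columns, extend their rows by zero and add $1/2$. Call the resulting class $\mathscr G$.

The rows coming from $k>k_0$ have width at most $\sum_{k>k_0}4^{-k}$, and only finitely many rows remain. So $\mathscr G\in\mathrm{UPG}_f$ by Lemma 2.1. All matrices with constant entry $1/2$ are patterns of one another and have the same seminorm, so $\Phi(\mathscr G)=\infty$. By (1.2), the class given by Theorem 2.3 violates (a). □

If we ask only for a finite Gaussian norm, a single class works for all $\mathscr G$.

**2.5. Corollary.** *There is a countable $[0,1]$-valued class $\mathscr F$ with $\Gamma(\mathscr F)<\infty$ and the following property. Any uniformly bounded class that separates $\mathscr F$ with gap $\gamma$ generates every class $\mathscr G$ of finite Gaussian norm, with constant $32\Gamma(\mathscr G)/\gamma$.*

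**Proof.** Form a class $\mathscr G_0$ as in the last proof, using all rational matrices $A$ with $\Gamma(A)\le1/4$. The masses of their column sets sum to 1, so the concentration argument of Claim 3 gives $\Gamma(\mathscr G_0)<\infty$. Apply Theorem 2.3 to $\mathscr G_0$. A separating class generates both $1/2+A$ and $1/2$ with constant $4/\gamma$, hence $A$ with constant $8/\gamma$. Density and scaling finish the proof. □

## 3. Some uniform Donsker classes far from the classical ones

Write $\operatorname{hull}(\mathscr H)$ for the pointwise closed symmetric convex hull of $\mathscr H$. A VC hull class is a subset of a multiple of the hull of the indicators of a VC class of sets. For VC subgraph and VC major classes see [7]. A feature shared by all of them is measured by the hereditary seminorms
$$D_n(\mathscr H)=\sup_{h_1,\dots,h_n\in\mathscr H}E\sup_s\Big|\frac1n\sum_{i=1}^n\xi_ih_i(s)\Big|.$$
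The same expression with random signs in place of the $\xi_i$ is at most $(\pi/2)^{1/2}D_n(\mathscr H)$.

**3.1. Lemma.** *We have $D_n=O(n^{-1/2})$ for uniformly bounded VC subgraph, VC major and VC hull classes, and for the unit ball of a Hilbert space acting on itself. If a Banach space has type $p>1$, its dual ball acting on its unit ball has $D_n=O(n^{-\delta})$ for some $\delta>0$.*

**Proof.** The dual of a VC class of sets is VC [4]. So for indicators the entropy bound gives $D_n\le Mn^{-1/2}$, with $M$ depending only on the VC dimension.

By convexity, the bound passes to hulls. It also passes to averages $\int1_{C_\omega}\,d\nu(\omega)$, where $\nu$ is a fixed finite measure and $C_\omega$ ranges over a class $\mathscr C_\omega$ of VC dimension bounded in $\omega$. The formula $h=-b+\int_{-b}^b1_{\{h>t\}}\,dt$ then covers VC subgraph and VC major classes.

The assertions about linear functionals are the type inequality in the dual space, which has nontrivial type whenever the space does (see [11]). □

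Our first example is a uniform Donsker class near which no class satisfies the entropy condition (3.1) of [9], even after taking hulls.

**3.2. Proposition.** *There is a countable $[0,1]$-valued uniform Donsker class $\mathscr F$ such that*
$$\operatorname{dist}\big(\mathscr F,\operatorname{hull}(\mathscr H_1)+\mathscr H_2\big)\ge1/2$$
*whenever $D_n(\mathscr H_2)=O(n^{-\delta})$ for some $\delta>0$, and $\mathscr H_1$ is uniformly bounded with*
$$\sup_Q\int_0^\infty\big(\log N(\varepsilon,\mathscr H_1,e_Q)\big)^{1/2}d\varepsilon<\infty.\tag{3.1}$$

**Proof.** Divide $\mathbb N$ into consecutive blocks $I_j$, $j\ge0$, of sizes $n_j=2^{2^{j+1}}$. On $\{0,1\}^{\mathbb N}$ let
$$g_k(x)=2^{-j/2}(j+1)^{-1}x_k,\qquad k\in I_j.$$
Then $\|g_k\|_\infty=o((\log k)^{-1/2})$. By [9], Proposition 3.2, every such sequence is in $\mathrm{UPG}_f$. Let $\mathscr F$ correspond to $\mathscr G=\{g_k\}$ in Theorem 2.3.

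Put $U=I_0\cup\dots\cup I_J$. Let $x$ be uniform on $\{0,1\}^U$ and let $\epsilon_k=2x_k-1$. For a matrix $A$ on $U\times\{0,1\}^U$ set
$$\Phi_J(A)=\sum_{j\le J}\frac{2^{j/2}}{n_j}\sum_{k\in I_j}|E\epsilon_kA(k,x)|.$$
Let $\Phi(\mathscr H)$ be the supremum of $\Phi_J$ over all $J$ and all patterns of $\mathscr H$ of this shape. Since $\Phi_J$ is a sum of seminorms of single rows, $\Phi$ satisfies (1.2), is subadditive and is unchanged by taking hulls. Moreover,
$$\Phi(\mathscr G)\ge\tfrac12\sum_j(j+1)^{-1}=\infty.$$
So it suffices to show that $\Phi(\mathscr H_1)$ and $\Phi(\mathscr H_2)$ are finite.

For $\mathscr H_2$, the $j$th term of $\Phi_J$ is at most $K2^{j/2}D_{n_j}(\mathscr H_2)$, which is summable.

Let $\mathscr H_1$ be bounded by $b$. Consider a pattern $A(k,x)=h_k(s_x)$, and let $Q$ be the law of $s_x$. Let $\delta_j$ be the infimum of the radii for which $n_j^{1/2}$ balls of $e_Q$ cover $\mathscr H_1$. Replace each $h_k$, $k\in I_j$, by the centre of its ball. By Bessel's inequality, a centre used $a$ times contributes at most $ba^{1/2}$ to the inner sum. The Cauchy–Schwarz inequality now gives
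$$\frac1{n_j}\sum_{k\in I_j}|E\epsilon_kA(k,x)|\le\delta_j+bn_j^{-1/4}.$$
Finally, $\sum_j2^{j/2}\delta_j$ is at most $K$ times the integral in (3.1). □

Next we ask how small a class can be while staying far from all VC classes. Recall that for the half-lines $N(\varepsilon,\cdot)$ is of order $\varepsilon^{-2}$.

**3.3. Theorem.** (a) *There is a countable $[0,1]$-valued uniform Donsker class $\mathscr F$ with*
$$N(\varepsilon,\mathscr F)\le K\varepsilon^{-2}\log^2(e/\varepsilon),\qquad0<\varepsilon\le1,\tag{3.2}$$
*such that $\operatorname{dist}(\mathscr F,\mathscr H)\ge1/2$ whenever $D_n(\mathscr H)=O(n^{-1/2})$. In particular, this distance bound holds for every VC subgraph, VC major or VC hull class $\mathscr H$.*

(b) *A uniformly bounded class with $\liminf_{\varepsilon\to0}\varepsilon^2N(\varepsilon,\mathscr F)=0$ is a uniform limit of finite classes.*

**Proof.** (a) For $m\ge2$ let $n=m^2\lceil\log m\rceil$, $R=\{1,\dots,n\}$, $C=\{0,1\}^n$ and $|I|=m$. Put
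$$W(r,c)=\frac1m\sum_{i=1}^mc_i(r_i).$$
Construct $\mathscr F_W$ from a covering graph of girth greater than $2e^n$. Such finite covers exist because free groups are residually finite. Let $\mathscr F$ be the union over $m$ of these classes, on disjoint sets.

Suppose that $\mathscr H$ separates $\mathscr F$ with gap $\gamma$, and take $H$ from Lemma 2.2(c). We use the standard hybrid argument. Under $\mu_j$, let the pairs $(r_i,c_i)$ be independent and uniform, conditioned on $c_i(r_i)=1$ for $i\le j$ and on $c_i(r_i)=0$ for $i>j$. Then $\mu_m(H)-\mu_0(H)\ge\gamma$.

Each difference $\mu_j(H)-\mu_{j-1}(H)$ is an average of quantities $2E(2c(r)-1)A(r,c)$, where $A$ is a pattern of $\mathscr H$ and $(r,c)$ is uniform on $R\times C$. It is therefore at most $3D_n(\mathscr H)$. Hence
$$n^{1/2}D_n(\mathscr H)\ge\gamma(\log m)^{1/2}/3\to\infty.$$
This proves the distance bound. For the VC classes, apply Lemma 3.1 to the bounded subclass of approximants.

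It remains to prove (3.2), which implies $\mathrm{UPG}_f$ by Dudley's entropy bound. First fix $m$ and a probability $Q$ on $S_W$. Let $X$ have law $Q$, and write $\mathrm{Ent}$ for Shannon entropy. We use the chain rule as in the inequalities of Han and Shearer. We also use the fact that an entropy is at least one minus the largest atom. This gives
$$\sum_\ell q_\ell\le\sum_\beta\mathrm{Ent}(X_\beta\mid X_{B\setminus\{\beta\}})\le\mathrm{Ent}(X).\tag{3.3}$$
Since each $\beta$ belongs to $n$ of the sets $B_\lambda$, it also gives
$$\sum_Fq_F\le\sum_\lambda\mathrm{Ent}(X_{B_\lambda}\mid X_{B\setminus B_\lambda})\le n\,\mathrm{Ent}(X).\tag{3.4}$$

Call a face heavy if $q_F>\varepsilon^2$. We claim that the number of heavy faces is at most
$$6\varepsilon^{-2}\log(e/\varepsilon)\,\mathrm{Ent}(X).\tag{3.5}$$
If $\varepsilon^{-6}>e^n$, this follows from (3.4).

Otherwise, by Lemma 2.2(b), at most $e^n$ vertices $\lambda$ have a heavy face. By the choice of girth, these vertices and their incident edges form a forest. Root each tree at a vertex of $B$, and let $B'_\lambda$ be the set of children of $\lambda$. Reveal the variables $X_{B'_\lambda}$ in order of decreasing depth. When $\lambda$ is reached, no coordinate in $B_\lambda$ has been revealed. Therefore
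$$\mathrm{Ent}(X)\ge\sum_\lambda\mathrm{Ent}(X_{B'_\lambda}\mid X_{B\setminus B_\lambda})\ge\sum_{F\text{ heavy}}q_F.$$
The last step holds because, within a $\lambda$-face, the value of $X_{B'_\lambda}$ specifies a line. This proves (3.5).

Now consider a line with $q_\ell>\varepsilon^2$. The faces containing $\ell$ give at most $n$ functions on it, all with values in the same set $\{u,u+1/m\}$.

- If $q_\ell^{1/2}\le m\varepsilon$, two centres approximate these functions to within $\varepsilon$, one for each value at $p(\ell)$.
- Otherwise $n\le q_\ell\varepsilon^{-2}\log(e/\varepsilon)$, and we use all of them.

By (3.3), all such lines together require at most $2\varepsilon^{-2}\log(e/\varepsilon)\mathrm{Ent}(X)$ centres. Arguing as in Claim 5, and using (2.8), we cover $\mathscr F_W$ by
$$K\varepsilon^{-2}\log(e/\varepsilon)\,(1+\mathrm{Ent}(X))\tag{3.6}$$
balls of radius $3\varepsilon$.

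The entropy factor is controlled by the usual sampling argument. Suppose that $\kappa\ge2$ functions are pairwise more than $9\varepsilon$ apart in $e_Q$. By Chernoff's bound, they remain more than $6\varepsilon$ apart for some empirical measure on $s=\lceil\varepsilon^{-2}\log\kappa\rceil$ points. That measure has entropy at most $\log s$. Applying (3.6) to it gives
$$\kappa\le K\varepsilon^{-2}\log(e/\varepsilon)(1+\log s),$$
and hence $\kappa\le K\varepsilon^{-2}\log^2(e/\varepsilon)$. So (3.2) holds for each $\mathscr F_W$, u<br>niformly in $m$.

For the union, a piece of mass $q\le\varepsilon^2$ lies within $\varepsilon$ of zero. A piece of mass $q>\varepsilon^2$ needs at most $Kq\varepsilon^{-2}\log^2(e/\varepsilon)$ balls. Summing over the pieces proves (3.2).

(b) Suppose that $\mathscr F$ has an infinite subset whose members are pairwise more than $\delta$ apart in the sup norm. Choose two of them and a point $s_1$ where they differ by more than $\delta$. Pass to an infinite subset whose values at $s_1$ lie in an interval of length $\delta/3$. The value of one of the two chosen functions, say $f_1$, is at distance at least $\delta/3$ from that interval.

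Repeating this within the subset, we obtain $|f_i(s_i)-f_j(s_i)|\ge\delta/3$ for all $j>i$. For $Q=k^{-1}\sum_{i\le k}\delta_{s_i}$, the functions $f_1,\dots,f_k$ are at least $\delta/(3k^{1/2})$ apart. Thus $\liminf\varepsilon^2N(\varepsilon,\mathscr F)\ge\delta^2/36$. □

We do not know whether the logarithmic factor in (3.2) can be removed.

Finally, consider the unit ball $H_1$ of an infinite-dimensional Hilbert space, acting on itself. In the separable case this class is universal Donsker but not uniform Donsker ([9], Example 3.3). The seminorms $D_n$ do not distinguish it from VC classes, yet it cannot be approximated by them either. The use of Ramsey's theorem below is a familiar device; compare [2] and [8].

**3.4. Proposition.** *For every $d$ there is a finite set $U$ of unit vectors with the following property. If, for each $w\in U$, a set $C_w\subset U$ contains all $u$ with $\langle w,u\rangle\ge1/2$ and no $u$ with $\langle w,u\rangle=0$, then the sets $C_w$ shatter $d$ points. Consequently $\operatorname{dist}(H_1,\mathscr H)\ge1/4$ for every VC subgraph, VC major or VC hull class $\mathscr H$.*

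**Proof.** Let $(e_{ij})$ be orthonormal, and let $U$ consist of the vectors
$$u_a=(2d)^{-1/2}\sum_{i\le2d}e_{i,a_i},\qquad a\in\{1,\dots,L\}^{2d}.$$
Say that $(a,b)$ has type $Z$ if $a_i<b_i$ for $i\in Z$ and $a_i=b_i$ otherwise. For large $L$, apply the product Ramsey theorem ([10], Section 5.1) once for each $Z$. We obtain three values in each coordinate, relabelled $0<1<2$, on which the truth of $u_a\in C_{u_b}$ for pairs of type $Z$ depends only on $Z$.

This relation is false for $Z=\{1,\dots,2d\}$ and true when $|Z|\le d$. Take a minimal $Z$ for which it is false; then $|Z|>d$. For $k\in Z$, let $a^k$ equal 1 at $k$ and 0 elsewhere. For $T\subset Z$, let $b^T$ equal 1 on $T$, 2 on $Z\setminus T$ and 0 elsewhere. The type of $(a^k,b^T)$ is $Z\setminus\{k\}$ if $k\in T$, and $Z$ otherwise. So the points $u_{a^k}$ are shattered.

If $\operatorname{dist}(H_1,\mathscr H)<1/4$, the sets $\{h>1/4\}$ would serve as the $C_w$ for every $d$. This excludes VC subgraph and VC major classes.

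Now let $\mathscr H$ lie in $M$ times the hull of a VC class $\mathscr C$. By symmetrization and Lemma 3.1, each member of $\mathscr H$ is uniformly within $\eta$ on $U$ of $M$ times a mean of $k$ functions $\pm1_C$, $C\in\mathscr C$. Here $k$ depends only on $M$, $\eta$ and $\mathscr C$. The level sets of such means form a VC class, so for small $\eta$ the same contradiction results. □

Replace $u$ by $(u,1)/\sqrt2$ and $w$ by $(4w,-1)/\sqrt{17}$. Proposition 3.4 then shows that half-spaces with margin $1/6$ have no extension whose VC dimension is bounded independently of the dimension of the space. The existence of such extensions was raised as a question in [1]. The argument is short and may have been noticed elsewhere; the preceding results do not depend on it.
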